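# NoRaP: Optimal Robust Learning from Noisy Pairwise Comparisons Without Noise Rates or Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies binary classification from pairs labeled similar or dissimilar, where the two kinds of labels are flipped at different unknown rates. Existing guarantees need either the rates or examples whose class is certain. We show that neither is needed. For every symmetric loss and every data distribution, the noisy pairs determine the noise-free risk minimizer once the majority class is named. Under a natural sign condition, no other loss has this property. We also give an algorithm with a finite-sample guarantee, which finds the decision boundary even for balanced classes. For VC classes and noise rates of at most 1/2, its sample complexity matches, up to absolute constants, a lower bound for learners that are told both rates and the class prior.

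**Keywords:** Pairwise comparisons, unknown label noise, symmetric losses, minimax sample complexity

## 1. Introduction

An annotator can often tell whether two examples belong together without naming their class. Bao et al. (2018) and Shimada et al. (2021) train classifiers from such data by rewriting the classification risk. Their formulas use the class priors $\pi_+,\pi_-$ and divide by $\mu=\pi_+-\pi_-$. Bao et al. (2022) learn the decision boundary from $N$ noise-free similar/dissimilar (SD) pairs at the rate $N^{-1/4}$, even when $\mu=0$.

SD labels are rarely clean. Suppose a similar pair is mislabeled with probability $\eta_S$ and a dissimilar pair with probability $\eta_D$, and let $a=1-\eta_S-\eta_D>0$.

For ordinary labels, losses with $l(z,1)+l(z,-1)=K$, called *symmetric*, tolerate uniform noise (Ghosh et al., 2015; van Rooyen et al., 2015). Maheshwara and Manwani (2022) carry this principle over to SD labels in their method RoLNiP. Their robustness theorem for $\eta_S\ne\eta_D$ uses a loss built from both noise rates and the priors, and it needs $\mu\neq0$. They estimate the rates by assuming "perfect" pairs, whose clean SD label is certain.

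Dan et al. (2021) prove finite-sample bounds for known rates. These scale as $1/(a|\mu|)$. Nguyen et al. (2023) allow unknown annotator confusion and many classes, but their guarantee for that case is asymptotic. It needs a well-specified model and a scattering condition, which for two classes again asks for examples of certain class. Wu et al. (2022) treat the related setting of noisy similar pairs and unlabeled points.

We remove these requirements for two classes. We call the approach NoRaP (**No** **Ra**tes or **P**riors).

### Our Contributions:

1. **Robustness without noise rates.** We convert SD noise with unknown rates exactly into uniform noise on class labels (Theorem 1). We identify $\eta_D-\eta_S$ without perfect pairs (Theorem 2).
2. **A finite-sample guarantee.** Our main result (Theorem 3) holds for every distribution and all $\eta_S+\eta_D<1$. It replaces the factor $1/(a|\mu|)$ by $1/(a\gamma)$. Here $\gamma\ge|\mu|$ is the best correlation of a classifier with the true label.
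3. **Optimality.** For VC dimension $d$ and $|\eta_S-\eta_D|\le 1/2$, the minimax number of pairs for excess error $\varepsilon$ and confidence $1-\delta$ is
$$\Theta\left(\frac{1}{a^2\gamma^2}\left[\frac{d+\ln(1/\delta)}{\varepsilon^2}+\frac{\ln(1/\delta)}{\mu^2}\right]\right),$$
whether or not the rates and priors are known. Theorem 4 gives the parameter range. The last term is only the cost of naming the classes.
4. **Necessity of symmetry.** For non-symmetric losses such as the hinge, log and squared losses, no method is robust without side information (Theorem 5).

## 2. Learning with Similar and Dissimilar Pairs

Let $P$ be a distribution on $\mathcal X\times\{+1,-1\}$. Write $m(x)=\mathbb E[y\mid x]$ and $\mu=\mathbb E[y]$. A pair consists of independent draws $(x,y),(x',y')$ from $P$, and its clean SD label is $\tau=yy'$. The learner sees $N$ independent triples $(x,x',\tilde\tau)$, where $\tilde\tau$ is a noisy version of $\tau$. All functions and suprema are assumed measurable.

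### 2.1 Risk Minimization with Symmetric Losses

Call a function $h:\mathcal X\to[-1,1]$ a *score*, and define
$$s(h)=\mathbb E[h(x)],\qquad c(h)=\mathbb E[yh(x)],\qquad k(h)=c(h)-\mu s(h),\qquad v(h)=1-s(h)^2 .$$
Thus $k(h)$ is the covariance of $h$ with the label, and $\operatorname{Var}h(x)\le v(h)\le 1$.

Let $l\ge0$ be symmetric with constant $K>0$. A classifier $f:\mathcal X\to\mathbb R$ has the score $h_f(x)=[l(f(x),-1)-l(f(x),1)]/K$. Since $l(f(x),y)=\frac K2(1-yh_f(x))$, its noise-free risk is $R(h_f)$, where
$$R(h)=\tfrac K2\,(1-c(h)).\tag{1}$$

**Lemma 1.** *Every score satisfies $|c(h)|-|\mu|\le|k(h)|\le v(h)$. If $|c(h)|\ge|\mu|$, then also $|k(h)|\ge|c(h)|\,v(h)/2$.*

**Proof.** Write $s=s(h)$. Convexity gives $|t-s|\le1-ts$ for $t\in[-1,1]$. Hence $|k(h)|=|\mathbb E[y(h-s)]|\le1-s^2$. Next, $|k(h)|\ge|c(h)|-|\mu||s|$, which gives the first lower bound. If $|c(h)|\ge|\mu|$, the right side is at least $|c(h)|(1-|s|)\ge|c(h)|v(h)/2$. ∎

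### 2.2 The Noise Model

Given $(x,y,x',y')$, the SD label is flipped with probability $\eta_S$ if $\tau=1$ and with probability $\eta_D$ if $\tau=-1$. Put
$$a=1-\eta_S-\eta_D>0,\qquad b=\eta_D-\eta_S .$$
Then $a+|b|\le1$, and uniform noise is the case $b=0$. Checking the two values of $\tau$ gives
$$\mathbb E[\tilde\tau\mid x,y,x',y']=b+a\,yy'.\tag{2}$$
By independence, all bounded functions $h,g$ satisfy
$$Q(h,g):=\mathbb E[\tilde\tau\,h(x)g(x')]=b\,s(h)s(g)+a\,c(h)c(g).\tag{3}$$
For noise-free data and $h=g$ with values $\pm1$, eq. (3) is equivalent to Theorem 1 of Bao et al. (2022).

## 3. Robust Learning with Unknown SD Label Noise

### 3.1 How Do Pairs Help?

Under class-conditional noise on ordinary labels, unknown rates make the Bayes classifier unidentifiable unless the classes are known to be balanced (Bakshi and Maity, 2023). The risks of Dan et al. (2021) and of RoLNiP depend only on the law of $(x,\tilde\tau)$. They meet the same obstacle, because $\mathbb E[\tilde\tau\mid x]=b+a\mu\,m(x)$ does not reveal where $m$ changes sign.

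The whole pair gives $\mathbb E[\tilde\tau\mid x,x']=b+a\,m(x)m(x')$. This is a constant plus a rank-one kernel, and the two parts can be separated.

### 3.2 Robustness Criterion

Following Manwani and Sastry (2013), a method is *robust* if its output on the noisy distribution has the same accuracy as a noise-free risk minimizer. We will recover the minimizer itself.

Exchanging the names of the classes does not change the data, so one bit of side information is unavoidable. As in Bao et al. (2022), we name the majority class $+1$. When $\mu=0$, a classifier can only be judged up to this exchange, that is, by $\min\{R(h),R(-h)\}$.

### 3.3 Robustness of Risk Minimization Without Noise Rates

We apply an auxiliary score $g$, called a *probe*, to the second example of a pair. We then subtract its value at an independent example. Subtracting an independent copy is the device behind peer losses (Liu and Guo, 2020). Here it is applied to the probe, which leaves the risk of the classifier undistorted for any prior.

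**Theorem 1.** *Let $g$ be a score, let $(x,x',\tilde\tau)$ be a noisy pair, and let $u$ be an independent unlabeled example. Using fresh randomness, draw $\zeta\in\{\pm1\}$ with mean $(g(x')-g(u))/2$. Set $\hat y=\zeta\tilde\tau$ and $\lambda=a\,k(g)/2$. Then*
$$\Pr(\hat y\ne y\mid x,y)=\frac{1-\lambda}2 .$$
*For every symmetric loss and every classifier $f$,*
$$\mathbb E[l(f(x),\hat y)]=\lambda R(h_f)+\tfrac K2(1-\lambda).$$
*In particular, if $k(g)>0$, the two risks have the same minimizers in every class of classifiers.*

**Proof.** By eq. (2),
$$\mathbb E[\hat y\mid x,y]=\tfrac12\,\mathbb E\big[(b+ayy')(g(x')-g(u))\,\big|\,y\big]=\tfrac a2\,y\,\big(c(g)-\mu s(g)\big)=\lambda y .$$
This is the first claim. It gives $\mathbb E[l(f(x),\hat y)]=\frac K2(1-\lambda c(h_f))$, and eq. (1) finishes the proof. ∎

A suitable probe can be recognized from the noisy distribution. By eq. (3), $Q(g-s(g),g-s(g))=a\,k(g)^2$, which shows whether $k(g)\ne0$. If $\mu>0$, then $\mathbb E[\hat y]=\lambda\mu$ shows whether to use $g$ or $-g$. If $k(g)=0$ for every score, then $c(h)=\mu s(h)$, and minimizing the risk means maximizing $s(h_f)$.

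Thus, for $\mu>0$, **the noisy distribution always determines the noise-free minimizers of a symmetric loss.** For $\mu=0$, it determines them up to exchanging the classes.

## 4. Robust Learning from a Finite Sample

### 4.1 Noise Rate Estimation Without Perfect Pairs

**Theorem 2.** *Let $g$ be a score with $k(g)\ne0$, and put $\bar g=g-s(g)$. The moments $A=Q(1,1)$, $B=Q(1,\bar g)$ and $D=Q(\bar g,\bar g)$ satisfy*
$$A=b+a\mu^2,\qquad B=a\mu\,k(g),\qquad D=a\,k(g)^2.\tag{4}$$
*Hence $b=A-B^2/D$. If $\mu\neq0$ is known, then $a=B^2/(\mu^2D)$, so both noise rates are determined.*

**Proof.** Substitute $s(1)=1$, $c(1)=\mu$, $s(\bar g)=0$ and $c(\bar g)=k(g)$ into eq. (3). ∎

This is in the spirit of moment methods that recover error rates from two groups with different class proportions (Hui and Walter, 1980; Hanada and Futami, 2026). Those methods use several labels of the same example.

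### 4.2 The Proposed Algorithm

Let $\mathcal H$ be the set of scores of our classifiers. We assume that $\mathcal H=-\mathcal H$ and that $\mathcal H$ contains the constant $1$. Otherwise we adjoin these scores, which can only lower the benchmark risk. Define
$$\gamma=\sup_{h\in\mathcal H}c(h)\ge|\mu|,\qquad R^*=\inf_{h\in\mathcal H}R(h)=\tfrac K2(1-\gamma).$$
Let $N=3n$. Let $\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i)$ be the Rademacher complexity, where the $\sigma_i$ are independent uniform signs. Given $\delta\in(0,1)$, fix
$$\xi=\sqrt{2\ln(10/\delta)/n},\qquad \Delta\ge8\,\mathfrak R_n(\mathcal H)+\xi .$$
Any distribution-free complexity bound for $\mathcal H$ supplies such a $\Delta$.

By eq. (3), for every number $\beta$,
$$Q(h,h)+\beta v(h)=b+a\,c(h)^2-(b-\beta)\,v(h).\tag{5}$$
If $b$ were known, we would maximize this with $\beta=b$. The difficulty is that $D$ in eq. (4) may be arbitrarily small, so the estimate of $b$ may be poor. We therefore use a *lower* confidence bound $\beta$, computed from a nearly best probe. The proof shows that whenever $b-\beta$ is large, every score that clearly beats the constant classifiers has small $v(h)$.

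**Algorithm 1: NoRaP**

**Input:** $3n$ noisy pairs, split into equal parts $S_1,S_2,S_3$; the class $\mathcal H$; the numbers $\xi$ and $\Delta$.

1. Let $\hat Q$ and $\hat s$ be the empirical versions of $Q$ and $s$ on $S_1$. Put
$$\hat v=1-\hat s^2,\qquad \hat W(h,g)=\hat Q(h,g)-\hat s(g)\hat Q(h,1),\qquad \hat T(g)=\sup_{h\in\mathcal H}|\hat W(h,g)| .$$
2. Let $\mathcal G=\{g\in\mathcal H:\hat T(g)\ge33\Delta,\ \hat v(g)\ge\Delta\}$. If $\mathcal G$ is empty, return the constant $1$. Otherwise pick $g\in\mathcal G$ for which $\hat T(g)^2/\hat v(g)$ is at least $0.9$ times its supremum over $\mathcal G$.
3. Match each triple $(x,x',\tilde\tau)$ of $S_2$ with its own pair $(u,u')$ of $S_3$. Let $\hat A,\hat B,\hat D$ be the averages of
$$\tilde\tau,\qquad \tilde\tau\,(g(x')-g(u')),\qquad \tilde\tau\,(g(x)-g(u))(g(x')-g(u')).$$
If $\hat D\le4\xi\hat v(g)$, return the constant $1$. Otherwise set
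$$\beta=\max\left\{-1,\ \hat A-\xi-\frac{\big(|\hat B|+3\xi\sqrt{\hat v(g)}\big)^2}{\hat D-4\xi\hat v(g)}\right\}.$$
4. Pick $h_0\in\mathcal H$ that maximizes $\hat Q(h,h)+\beta\hat v(h)$ to within $\Delta$.

**Output:** $h_0$ if $\hat B\,\hat W(h_0,g)\ge0$, and $-h_0$ otherwise.

### 4.3 Robustness of the Proposed Algorithm

**Theorem 3 (main result).** *Let the loss be symmetric, let $\eta_S+\eta_D<1$, and let $P$ be arbitrary. With probability at least $1-\delta$, the output $\hat h$ of Algorithm 1 satisfies the following.*

*(a) For every class prior,*
$$\min\{R(\hat h),R(-\hat h)\}-R^*\le K\min\left\{\frac{125\,\Delta}{a\gamma},\ 8\sqrt{\frac\Delta a}\right\}.$$

*(b) If $\mu>0$ and $a\mu\gamma\ge6\xi$, then $R(\hat h)-R^*\le140K\Delta/(a\gamma)$.*

*(c) If $\mu>0$, then $R(\hat h)-R^*\le140K\Delta/(a\mu)$, with no condition on $n$.*

**Proof.** We use three standard facts (Boucheron et al., 2013). For $n$ i.i.d. observations, each fails with probability at most $2e^{-n\xi^2/2}=\delta/5$.

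- *Hoeffding.* The average of a $[-1,1]$-valued variable is within $\xi$ of its mean.
- *Bernstein.* If $|Z|\le M$, the average of $Z$ is within $\xi\sqrt{\mathbb EZ^2}+M\xi^2$ of its mean.
- *Symmetrization and bounded differences.* For a class $\Phi$ of $[-1,1]$-valued functions, all averages are within $2\mathfrak R_n(\Phi)+\xi$ of their means.

We also use the contraction principle: composing with 1-Lipschitz maps does not increase Rademacher complexity.

*Step 1: the first sample.* Write
$$h(x)g(x')=\tfrac14(h(x)+g(x'))^2-\tfrac14(h(x)-g(x'))^2 .$$
The maps $t\mapsto\pm t^2/4$ are 1-Lipschitz on $[-2,2]$. So the functions $\tilde\tau h(x)g(x')$, for $h,g\in\mathcal H$, have Rademacher complexity at most $4\mathfrak R_n(\mathcal H)$. Outside an event of probability $2\delta/5$, we therefore have $|\hat Q-Q|\le\Delta$ and $|\hat s-s|\le\Delta$ throughout $\mathcal H$. Assume this from now on.

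By eq. (3), the population versions of $\hat W$ and $\hat T$ are
$$W(h,g)=a\,c(h)k(g),\qquad T(g)=a\gamma\,|k(g)| .$$
We get $|\hat v-v|\le2\Delta$, $|\hat W-W|\le3\Delta$ and $|\hat T-T|\le3\Delta$. Lemma 1 gives $T\le v$. Consequently, for $h\in\mathcal H$,
$$T(h)\ge36\Delta\ \Longrightarrow\ h\in\mathcal G\ \Longrightarrow\ v(h)\ge T(h)\ge30\Delta.\tag{6}$$
On $\mathcal G$ we thus have $\hat T/T\in[0.9,1.1]$ and $\hat v/v\in[\frac{14}{15},\frac{16}{15}]$.

Let $r(h)=a\,k(h)^2/v(h)$, which is proportional to $T(h)^2/v(h)$. Since $0.9\cdot(0.9/1.1)^2\cdot\frac{14}{16}>\frac12$, the chosen probe satisfies
$$r(g)\ge r(h)/2\qquad\text{for all }h\in\mathcal G.\tag{7}$$

*Step 2: the confidence bound.* Suppose a probe $g$ is chosen, and write $v_g=v(g)$. Given $S_1$, the quantities $\hat A,\hat B,\hat D$ are i.i.d. averages with the means $A,B,D$ of eq. (4). The terms of $\hat B$ are bounded by $2$ and have second moment at most $2v_g$. The terms of $\hat D$ are bounded by $4$ and have second moment at most $4v_g^2$. By eq. (6), $30\xi\le v_g\le1$. So, outside a further event of probability $3\delta/5$,
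$$|\hat A-A|\le\xi,\qquad|\hat B-B|\le2\xi\sqrt{v_g},\qquad|\hat D-D|\le3\xi v_g.\tag{8}$$
Assume eq. (8) as well. The rest of the proof is deterministic. The bounds on $\hat v/v$ give
$$\begin{aligned}|B|&\le|\hat B|+3\xi\sqrt{\hat v(g)}\le|B|+6\xi\sqrt{v_g},\\ D-8\xi v_g&\le\hat D-4\xi\hat v(g)\le D.\end{aligned}\tag{9}$$

If the algorithm reaches line 4, then eqs. (8) and (9) and Theorem 2 show that $-1\le\beta\le b$. In particular $|\beta|\le1$, so the objective in line 4 is within $3\Delta$ of eq. (5). Since $(b-\beta)v(h_0)\ge0$, every $h\in\mathcal H$ satisfies
$$a\,c(\hat h)^2\ge a\,c(h)^2-(b-\beta)v(h)-7\Delta.\tag{10}$$
Taking $h=1$ gives
$$a\,c(\hat h)^2\ge a\mu^2-7\Delta.\tag{11}$$
Eq. (11) also holds if the algorithm stops early, because then $\hat h=1$.

*Step 3: proof of (a).* Fix $h\in\mathcal H$, and let $G=a(c(h)^2-\mu^2)$. If $G\le128\Delta$, then eq. (11) gives $a\,c(\hat h)^2\ge a\,c(h)^2-135\Delta$.

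Now let $G>128\Delta$. By Lemma 1,
$$a\,|c(h)||k(h)|\ge a\,|c(h)|\big(|c(h)|-|\mu|\big)\ge G/2>64\Delta .$$
Hence $T(h)>64\Delta$, so $h\in\mathcal G$ and a probe is chosen. Lemma 1 also gives $r(h)\ge a|c(h)||k(h)|/2>32\Delta$. Writing $r=r(g)$, we obtain $r\ge16\xi$ from eq. (7). Since $D=rv_g$, eq. (9) shows that the algorithm reaches line 4.

Put $\theta=a\mu^2$, so that $B^2=\theta rv_g$ and $b=A-\theta$. By eqs. (8) and (9),
$$\begin{aligned}
b-\beta&\le2\xi+\frac{(\sqrt{\theta r}+6\xi)^2}{r-8\xi}-\theta
=2\xi+\frac{12\xi\sqrt{\theta r}+36\xi^2+8\xi\theta}{r-8\xi}\\
&\le\xi\left(6.5+24\sqrt{\theta/r}+16\,\theta/r\right)\le\xi\,(19+28\,\theta/r).
\end{aligned}$$
The ratio $\theta/r$ may be large. However, eq. (7) and the bound $|k(h)|\ge|\mu|v(h)/2$ from Lemma 1 give
$$\frac{\theta}{r}\,v(h)\le\frac{2\mu^2v(h)^2}{k(h)^2}\le8 .$$
Therefore $(b-\beta)v(h)\le243\xi\le243\Delta$, and eq. (10) gives $a\,c(\hat h)^2\ge a\,c(h)^2-250\Delta$.

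Combining the two cases and taking the supremum over $h$,
$$\gamma^2-c(\hat h)^2\le250\,\Delta/a.\tag{12}$$
For $0\le t\le\gamma$, we have $\gamma(\gamma-t)\le\gamma^2-t^2$ and $(\gamma-t)^2\le\gamma^2-t^2$. Taking $t=|c(\hat h)|$ and using eq. (1) proves (a).

*Step 4: proof of (b) and (c).* Let $\mu>0$ and $a\mu\gamma\ge6\xi$. If the algorithm stops early, then $c(\hat h)=\mu>0$, and (b) follows from (a).

Otherwise put $\rho=|k(g)|/\sqrt{v_g}\ge|k(g)|$. We claim that $a\mu\rho>2\xi$.

- If $\mu\ge\gamma/2$, then $a\mu\rho\ge T(g)/2\ge15\Delta>2\xi$.
- Suppose $\mu<\gamma/2$. For $h\in\mathcal G$, eq. (7) gives $|k(h)|\le\sqrt2\rho$. For $h\notin\mathcal G$, eq. (6) gives $T(h)<1.2\,T(g)$, so $|k(h)|\le1.2\rho$. By Lemma 1, $\sqrt2\rho\ge\gamma-\mu>\gamma/2$. Thus $a\mu\rho>6\xi/(2\sqrt2)>2\xi$.

The claim says that $|B|>2\xi\sqrt{v_g}$. By eq. (8), $\hat B$ has the sign of $B$, which is the sign of $k(g)$.

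If $|c(h_0)|>\gamma/10$, then $|W(h_0,g)|>T(g)/10\ge3\Delta$. So $\hat B\,\hat W(h_0,g)$ has the sign of $c(h_0)$. Hence $c(\hat h)>0$, and (b) follows from (a).

If $|c(h_0)|\le\gamma/10$, then eq. (12) gives $0.99\gamma^2\le250\Delta/a$. Hence $R(\hat h)-R^*\le0.55K\gamma\le140K\Delta/(a\gamma)$. This proves (b).

If $a\mu\gamma\ge6\xi$, then (c) follows from (b), since $\gamma\ge\mu$. Otherwise $R(\hat h)-R^*\le K\gamma<6K\xi/(a\mu)$. ∎

Part (c) recovers, without knowing the rates, the factor $1/(a\mu)$ of the known-rate bounds of Dan et al. (2021). Part (b) improves it by the factor $\gamma/\mu$, which can be arbitrarily large. The sample size at which (b) starts to apply does not involve the complexity of $\mathcal H$.

## 5. Optimality of the Proposed Approach

Consider the 0-1 loss, so that $K=1$ and $\mathcal H$ consists of $\pm1$-valued classifiers. As before, $\mathcal H=-\mathcal H$ and $1\in\mathcal H$.

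Fix $\eta_S,\eta_D,\mu$ and $\gamma_0$. Let $N^*$ be the least sample size at which some learner achieves $R(\hat h)-R^*\le\varepsilon$ with probability at least $1-\delta$, for every $P$ with $\mathbb E[y]=\mu$ and $\gamma\ge\gamma_0$. The learner may know all these parameters, may be randomized, and may output any score. Define $N^*_\pm$ in the same way, with $\min\{R(\hat h),R(-\hat h)\}$ in place of $R(\hat h)$.

**Theorem 4.** *Let $\mathcal H$ have VC dimension $d\ge4$. Suppose that $|\eta_S-\eta_D|\le\frac12$, $0\le\mu\le\gamma_0\le\frac12$, $0<\varepsilon\le\gamma_0/16$ and $0<\delta\le\frac18$. Then, up to absolute constant factors,*
$$N^*_\pm\asymp\frac{d+\ln(1/\delta)}{a^2\gamma_0^2\varepsilon^2},\qquad\text{and, for }\mu>0,\qquad N^*\asymp\frac{d+\ln(1/\delta)}{a^2\gamma_0^2\varepsilon^2}+\frac{\ln(1/\delta)}{a^2\gamma_0^2\mu^2}.$$
*Algorithm 1 attains both bounds without knowing $\eta_S,\eta_D,\mu$ or $\gamma_0$.*

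**Proof.** A VC class satisfies $\mathfrak R_n(\mathcal H)\le C\sqrt{d/n}$ for an absolute constant $C$ (Boucheron et al., 2013, Chapter 13). The upper bounds follow from Theorem 3(a) and (b).

For the lower bounds we use Assouad's method and two standard inequalities (Tsybakov, 2009, Chapter 2). Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So a test with both errors at most $\delta\le\frac18$ requires $\mathrm{KL}\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$.

*Step 1: a divergence bound.* Take two distributions with the same marginal of $x$ and with regression functions $m_1,m_2$. Put $M_i=m_i(x)m_i(x')$ and $q_i=b+aM_i$. Suppose that $|M_2|\le\frac23$ wherever $M_1\neq M_2$. At such pairs,
$$1-q_2^2\ge1-|b|-\tfrac23a\ge\tfrac13(1-|b|)\ge\tfrac16 .$$
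The KL divergence between signs with means $q_1,q_2$ is at most their $\chi^2$ divergence, which equals $(q_1-q_2)^2/(1-q_2^2)$. Thus, for $N$ pairs,
$$\mathrm{KL}\le6Na^2\,\mathbb E(M_1-M_2)^2.\tag{13}$$

*Step 2: the cost of finding the boundary.* Let $\alpha=16\varepsilon\le\gamma_0$, and let $J\geq1$ satisfy $2J+2\le d$. Choose shattered points $u_+,u_-$ and $x_j^+,x_j^-$ for $j\le J$. For $\sigma\in\{\pm1\}^J$, define $P_\sigma$ by
$$P_\sigma(u_\pm)=\frac{1\pm\mu/\gamma_0}4,\quad m(u_\pm)=\pm2\gamma_0,\qquad P_\sigma(x_j^\pm)=\frac1{4J},\quad m(x_j^\pm)=\pm\sigma_j\alpha .$$
Then $\mathbb E[y]=\mu$ and $\gamma=\mathbb E|m|=\gamma_0+\alpha/2$.

Changing $\sigma_j$ affects only pairs that contain $x_j^+$ or $x_j^-$. These pairs have probability at most $1/J$, and on them $|M_i|\le2\gamma_0\alpha\le\frac12$. By eq. (13), sign vectors that differ in one coordinate satisfy
$$\mathrm{KL}\le96Na^2\gamma_0^2\alpha^2/J.\tag{14}$$

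Let $h$ be the output of a learner. Write $c(h)=c_0+c_1$, where $c_0$ is the contribution of $u_+$ and $u_-$. Replacing $h$ by $-h$ if needed, which requires no knowledge of $\sigma$, we may assume $0\le c_0\le\gamma_0$. Put
$$w_j=\frac{h(x_j^+)-h(x_j^-)}2,\qquad Z=\frac1J\sum_{j=1}^J(1-\sigma_jw_j)\in[0,2].$$
Then $c_1=\frac\alpha2(1-Z)$. Since $|2c_1|\le\gamma_0$, we have $|c(h)|\le\gamma_0+c_1$. Therefore
$$\min\{R(h),R(-h)\}-R^*=\tfrac12(\gamma-|c(h)|)\ge\alpha Z/4=4\varepsilon Z .$$
A successful learner thus has $Z\le\frac14$ with probability at least $1-\delta$, for every $\sigma$.

First take $J=\lfloor d/2\rfloor-1\ge d/5$, and let $\sigma$ be uniform. Then $\mathbb EZ\le\frac14\cdot\frac78+2\cdot\frac18<\frac12$, so $\mathbb E[\sigma_jw_j]>\frac12$ for some $j$. Since $|w_j|\le1$, two sign vectors differing only at $j$ give sample laws with $\mathrm{TV}>\frac12$. Pinsker's inequality and eq. (14) yield $N\gtrsim d/(a\gamma_0\varepsilon)^2$.

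Next take $J=1$. The sign of $w_1$ then identifies $\sigma_1$ with error at most $\delta$. So eq. (14) yields $N\gtrsim\ln(1/\delta)/(a\gamma_0\varepsilon)^2$. This proves the lower bound on $N^*_\pm$, and clearly $N^*\ge N_\pm^*$.

*Step 3: the cost of naming the classes.* If $\mu>\gamma_0/2$, then $\mu>\varepsilon$, and the second term for $N^*$ is dominated by the first. So let $0<\mu\le\gamma_0/2$.

Put mass $\frac12$ on each of two shattered points, and let $\phi$ equal $+1$ on one and $-1$ on the other. For $\sigma=\pm1$, set $m=\mu+\sigma\gamma_0\phi$. Then $\mathbb E[y]=\mu$, $\gamma=\gamma_0$, and
$$c(h)=\mu s(h)+\sigma\gamma_0\,\mathbb E[\phi h].$$
Success means $c(h)\ge\gamma_0-2\varepsilon>\mu$. In that case the sign of $\mathbb E[\phi h]$ equals $\sigma$.

Here $|M_i|\le\frac9{16}$ and $|M_1-M_2|\le4\mu\gamma_0$. By eq. (13), $\mathrm{KL}\le96Na^2\mu^2\gamma_0^2$. Hence $N\gtrsim\ln(1/\delta)/(a\gamma_0\mu)^2$. ∎

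Taking $\gamma_0=16\varepsilon$ shows that the worst case needs order $d/(a^2\varepsilon^4)$ pairs. So the second bound in Theorem 3(a) is also sharp. In particular, the exponent $1/4$ of Bao et al. (2022) cannot be improved uniformly over distributions, even without noise.

The gain from $\mu$ to $\gamma$ requires both members of the pair. For a learner that sees only the $(x_i,\tilde\tau_i)$, the same proof applies with $M_i=\mu\,m_i(x)$. Eq. (14) becomes $\mathrm{KL}\le12Na^2\mu^2\alpha^2/J$, so that learner needs $N\gtrsim d/(a\mu\varepsilon)^2$.

## 6. Analysis of Which Loss Functions Are Robust

Theorems 1 and 3 cover the 0-1, ramp, sigmoid and probit losses, and the absolute error of a sigmoid output. We now prove a converse. For ordinary labels, van Rooyen et al. (2015) show that symmetry characterizes the losses whose risk ordering survives uniform noise. Our statement rules out every method, including corrected losses. A classifier $f$ predicts $+1$ exactly when $f(x)>0$.

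**Theorem 5.** *Suppose that $l(z,1)<l(z,-1)$ exactly when $z>0$, and that $l$ is not symmetric. Then there are a class $\{f,f'\}$ on two points and two learning problems, both with $\mu>0$ and uniform SD noise of rate below $\frac12$, such that:*

1. *the law of $(x,x',\tilde\tau)$ is the same in both problems;*
2. *the noise-free risk minimizers are unique and differ between the problems;*
3. *no classifier has the accuracy of the minimizer in both problems.*

**Proof.** Write $l(z,y)=e(z)-y\,o(z)$. Since $e$ is not constant, there are $z_1>0\ge z_2$ with $e(z_1)\ne e(z_2)$. By assumption, $o(z_1)>0\ge o(z_2)$.

Give the two points masses $p$ and $1-p$, and let $m=(t,0)$ with $0<t<1$. Let $f=(z_1,z_2)$ and $f'=(z_2,z_1)$. The risk of $f$ minus the risk of $f'$ is
$$(2p-1)\big(e(z_1)-e(z_2)\big)-pt\,\big(o(z_1)-o(z_2)\big).$$
Choose $p$ close to $\frac12$, on the appropriate side, so that this decreasing function of $t$ vanishes at some $t_0\in(0,\frac12)$.

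Take $(t,a,b)=(t_0/2,\,1,\,0)$ in the first problem and $(2t_0,\,\frac1{16},\,0)$ in the second. The product $at^2$ is the same, so the noisy laws agree by eq. (2). The minimizer is $f'$ in the first problem and $f$ in the second.

Any classifier has accuracy $(1\pm pt)/2$, where the sign is its prediction at the first point. The first problem requires the minus sign and the second requires the plus sign. ∎

Together with Section 3.3, this shows that a loss of this kind admits a robust method without rates or priors **if and only if it is symmetric**. The hinge, log and squared losses admit none for general classes.

## 7. Comparison with Baselines

The table compares guarantees for classes of Rademacher complexity $O(\sqrt{d/N})$, at fixed confidence and omitting constants. With balanced classes, all guarantees are up to exchanging the class names.

| Method | Needs | Balanced classes | Excess risk |
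|---|---|---|---|
| Dan et al. (2021) | noise rates | no | $\sqrt{d/N}/(a\lvert\mu\rvert)$ |
| Bao et al. (2022) | noise-free SD labels | yes | $(d/N)^{1/4}$ |
| Maheshwara and Manwani (2022) | priors, and rates or perfect pairs | no | no sample bound |
| Nguyen et al. (2023), noisy case | certain examples, well-specified model | yes | asymptotic |
| NoRaP | neither rates, priors nor certain examples | yes | $\min\{\sqrt{d/N}/(a\gamma),\ (d/(a^2N))^{1/4}\}$ |

Dan et al. (2021) and Nguyen et al. (2023) also cover noise models that we do not treat.

## 8. Conclusion

We showed that robust learning from noisy SD pairs needs no noise rates, class priors or perfect pairs, and that symmetric losses are exactly the losses for which this is possible under a natural sign condition. In the range of Theorem 4, knowing the rates and priors saves at most a constant factor in the number of pairs.

Our results are statistical. Algorithm 1 assumes that its empirical objectives can be approximately optimized, its constants are not tuned, and we report no experiments. More than two classes and instance-dependent noise are not covered.
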